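# A TIGHT APPROXIMATION FOR MULTICOMMODITY FACILITY LOCATION WITH ARBITRARY CONFIGURATION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric multicommodity facility location, each facility chooses which of $k$ commodities to offer, and each client connects to a facility offering the commodity it demands. Ravi and Sinha gave an $O(\log k)$-approximation, in time exponential in $k$, when the cost of a facility is a subadditive function of the set it offers. They asked what can be achieved without subadditivity. We give a randomized $O(\log k)$-approximation when this cost is an arbitrary nonnegative, possibly infinite, function of the set. The expected running time is $4^k$ times a polynomial in the input size. The ratio is tight up to a constant: for every sufficiently large fixed $k$, the problem is NP-hard to approximate within $\Omega(\log k)$. Our main tool approximates the service cost by costs defined on trees, with distortion independent of the number of points.

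**Key words.** facility location, approximation algorithm, tree embedding, data placement

**AMS subject classifications.** 68W25, 90B80, 90C27

## 1. Introduction.

A firm that plans its production sites must decide where to build and what each site will make. The second decision usually involves exclusions. Floor space is limited, some products may not share a building, and tooling a line for one family of goods rules out another. Networks of caches face the same issue, since storing one file can leave no room for a second.

The basic model of location decisions is *uncapacitated facility location*, which balances opening costs against client–facility distances in a metric space. Constant approximation ratios for it go back to Shmoys, Tardos, and Aardal [17]. Ravi and Sinha [15] introduced *multicommodity facility location* (MCFL), in which every client demands one of $k$ commodities. The cost of a facility depends on its *configuration*, the set of commodities it offers. For subadditive costs they obtained a $(\log k+4)$-approximation in time polynomial in $2^k$, the number $n$ of clients, and the number $m$ of facilities. For unrestricted costs they noted that an $O(\log n)$ ratio is available in certain cases, and left better guarantees as an open question [15, section 3]. We answer that question.

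Subadditivity allows an algorithm to buy two configurations at one site and merge them, which is exactly what an exclusion forbids. As an example, place two plants and four clients, demanding $a,b,c,d$, at one point. The first plant can make $\{a,b\}$ or $\{c,d\}$, and the second can make $\{a,c\}$ or $\{b,d\}$, all for free. A distant third plant makes everything. Half of each local configuration serves all clients at cost zero, but every integer solution sends a client to the distant plant. The natural linear program therefore has an unbounded integrality gap already for $k=4$.

Other work has concentrated on special subadditive costs. Shmoys, Swamy, and Levi [16] gave constant ratios for ordered installation costs, and Svitkina and Tardos [18] did so for a common hierarchical cost. For a common monotone submodular function of the clients served, the ratio $O(\log\log n)$ of Abbasi et al. [1] is optimal in the value-oracle model [9].

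The closest work with exclusions concerns *data placement*, where each site has a storage limit. Baev, Rajaraman, and Swamy [5] obtain a constant ratio for objects of equal length. For unequal lengths, their solution may exceed each limit by the length of the largest object. For arbitrary configuration costs, one can embed the metric into a random tree [6, 10] and use dynamic programming, which gives the ratio $O(\log(n+m))$ in time exponential in $k$. We know of no earlier ratio for this problem that depends on $k$ alone.

**1.1. Our results and paper outline.** In section 2 we give an $O(\log k)$-approximation for metric MCFL with arbitrary configuration costs and arbitrary positive demands. (For $k=1$, read $O(\log k)$ as $O(1)$.) The factor multiplies only the service cost of the optimum. The guarantee always holds, and the expected running time is $4^k$ times a polynomial. This is polynomial when costs are given as full tables, as in [15].

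The algorithm rests on Theorem 2.8. From the metric and the demands alone, it constructs a distribution over tree-structured cost functions that approximates the service cost of every solution within $O(\log k)$ in expectation.

Section 3 obtains the same order of approximation under a hard budget on facility costs. Section 4 proves a matching $\Omega(\log k)$ hardness for fixed $k$. The set-cover reduction of [15] lets $k$ grow with the instance, so it does not give such a bound. Section 4 also derives an $O(\log k)$-approximation, in time exponential in $k$, for data placement with $k$ objects of unequal lengths and no violation of storage limits.

Throughout, the cost of a facility depends on the set it offers, and not on how many clients it serves. Our constants are large and have not been optimized.

## 2. Multicommodity facility location with arbitrary costs.

**2.1. Model.** We are given facilities $F$, clients $D$, and a metric $c$ on $V=F\cup D$, in which distinct points may be at distance zero. There is a set $S$ of $k$ commodities. Client $j$ demands $w_j>0$ units of commodity $d_j\in S$, and we write $w(A)=\sum_{j\in A}w_j$. Facility $i$ has a cost function $f_i:2^S\to[0,\infty]$, given by listing its finite values. All finite data are rational.

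A solution $\sigma$ selects exactly one configuration $\sigma_i\subseteq S$ for each facility, with $\sigma_i=\emptyset$ meaning that $i$ is closed. It is *feasible* if every $f_i(\sigma_i)$ is finite and every demanded commodity is offered somewhere. Its facility and service costs are
$$f(\sigma)=\sum_{i\in F}f_i(\sigma_i),\qquad C(\sigma)=\sum_{j\in D}w_j\min_{i:\,d_j\in\sigma_i}c(i,j).$$
The goal is to minimize their sum.

Let $\Delta_0$ be half the smallest positive distance, or 1 if there is none. Put $\Delta_\ell=8^\ell\Delta_0$, and let $L\ge1$ be the least integer for which $\Delta_L$ is at least the diameter of $V$. Then $L$ is polynomial in the input size. We fix
$$W=10^5k,\qquad K=45k^2W^3,\qquad \Lambda=1+2\ln K.$$
These satisfy $77\le\Lambda\le78+10\ln k$, and hence $W\ge396\Lambda$.

**2.2. Overview of the algorithm.** A *hierarchy* $H$ consists of partitions $P_0,\dots,P_L$ of $V$ and maps $\psi_0,\dots,\psi_L:D\to D$ with the following properties.

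- (H1) Each partition refines the next. The parts of $P_0$ are the classes of points at distance zero, $P_L=\{V\}$, and $\psi_0$ is the identity.
- (H2) Every part of $P_\ell$ has diameter at most $16\Delta_\ell$.
- (H3) The *representative* $\psi_\ell(j)$ demands the same commodity as $j$ and lies within $24\Delta_\ell$ of $j$.

A solution *covers* $j$ at level $\ell$ if the part of $P_\ell$ containing $\psi_\ell(j)$ has a facility offering $d_j$. Define
$$C_H(\sigma)=\sum_{\ell=0}^{L-1}\Delta_\ell\; w(\{j: j\text{ is not covered at level }\ell\}).$$
For a facility $i$ and a client $p$, let $\chi_\ell(i,p)$ be 1 if they lie in different parts of $P_\ell$, and 0 otherwise. Define
$$N_\ell(p)=\frac{w(\psi_\ell^{-1}(p))}{w_p},\qquad c_H(i,p)=\sum_{\ell=0}^{L-1}\Delta_\ell N_\ell(p)\chi_\ell(i,p).\tag{2.1}$$
Thus separating $i$ from $p$ costs nothing at a level where $p$ represents nobody. An ordinary tree embedding does not have this freedom.

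**LEMMA 2.1.** *Let $\sigma$ be feasible, and let $\phi(p)$ be a nearest facility to $p$ that offers $d_p$. Then*
$$\tfrac1{320}\,C(\sigma)\le C_H(\sigma)\le\sum_{p\in D}w_p\,c_H(\phi(p),p).$$

*Proof.* Every client $j$ is covered at level $L$. Let $\ell$ be the first level at which it is covered. If $\ell=0$, its service distance is zero. Otherwise its service distance is at most $24\Delta_\ell+16\Delta_\ell=320\Delta_{\ell-1}$, and it contributes at least $w_j\Delta_{\ell-1}$ to $C_H(\sigma)$. This proves the first inequality.

If $j$ is not covered at level $\ell$ and $p=\psi_\ell(j)$, then $\chi_\ell(\phi(p),p)=1$. Summing over $j$ and $\ell$ proves the second. ∎

We therefore want hierarchies with $c_H\le O(\log k)\,c$ on average. In the embedding of Fakcharoenphol, Rao, and Talwar [10], a pair pays at each scale for the logarithmic growth of the mass around it, and these payments telescope. We let a pair pay in this way only until that mass has grown by the factor $K$. After that, the neighborhood of the pair holds a negligible share of the surrounding mass. Since at most $k$ representatives are selected near any point at a given scale, we can afford to keep such neighborhoods intact for all of them.

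This argument handles a *window* of $W$ consecutive scales. We chain windows by ending each at a random scale, where little is separated. Figure 2.1 summarizes the algorithm.

| | **Algorithm A-MCFL** |
|---|---|
| Given: | Facilities, clients, a metric, demands, and configuration costs. |
| Returns: | One configuration per facility, or a report of infeasibility. |
| 1: | Give coefficients to the facility–client pairs (section 2.7). |
| 2: | Build a hierarchy for these coefficients, window by window (sections 2.3–2.6). |
| 3: | Update the coefficients and repeat step 2, obtaining a list of hierarchies (section 2.7). |
| 4: | For each hierarchy $H$ in the list, minimize $f+320\,C_H$ exactly (section 2.8). |
| 5: | Among these solutions, return one with the least value of $f+C$. |

FIG. 2.1. *Algorithm A-MCFL.*

**2.3. Selection of representatives.** Well-separated representatives are standard in filtering [13, 17], and Ravi and Sinha choose them separately for each commodity. We do the same, using a weighted form of the random pivot rule of Ailon, Charikar, and Newman [2].

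Take a set of clients with locations in a metric space, and a radius $\rho$. While clients remain, choose a remaining client $p$ with probability proportional to $w_p$, and call it a *pivot*. Set $\pi(j)=p$ for every remaining client $j$ within distance $\rho$ of $p$, including $p$ itself, and remove these clients. Distinct pivots are more than $\rho$ apart.

**LEMMA 2.2.** *Every client $p$ satisfies $\mathbb E\,w(\pi^{-1}(p))=w_p$.*

*Proof.* We claim that $w_j\Pr[\pi(j)=p]=w_p\Pr[\pi(p)=j]$ for every $j$. This is clear if $j=p$ or if their distance exceeds $\rho$. Otherwise, either assignment can be made only in a step at which both clients remain. In such a step, the two assignments have conditional probabilities in the ratio $w_p:w_j$. Summing over steps proves the claim, and summing the claim over $j$ proves the lemma. ∎

**2.4. Partitioning at one scale.** Let $X$ be a finite metric space with a positive mass $\mu(z)$ at each point. Write $B(z,r)$ for the closed ball in $X$. For $\Delta>0$, let
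$$Z=\{z\in X:\mu(B(z,8\Delta))\le K\mu(B(z,\Delta))\}.$$
We apply the partition of Calinescu, Karloff, and Rabani [7] near $Z$ only, and give all other points a common label $\bot$. The analysis follows [10, 14].

**LEMMA 2.3.** *There is a random labeling $Q:X\to X\cup\{\bot\}$ with the following properties, where $\delta=c(z,z')$.*

(i) *Points within distance $\Delta$ of $Z$ are not labeled $\bot$. Points that share a label other than $\bot$ are within $10\Delta$ of each other.*

(ii) *For all $z,z'$, we have $\Pr[Q(z)\ne Q(z')]\le\Lambda\delta/\Delta$.*

(iii) *If $z\in Z$ and $\delta\le\Delta$, then*
$$\Pr[Q(z)\ne Q(z')]\le\frac{2\delta}{\Delta}\ln\frac{\mu(B(z,8\Delta))}{\mu(B(z,\Delta))}.$$

*Proof.* Order $X$ by sampling without replacement, with probabilities proportional to $\mu$. Independently, choose $R\in[4\Delta,5\Delta]$ and $\gamma\in[\Delta,2\Delta]$ uniformly. Let $Q'(z)$ be the first point of $B(z,R)$ in the order. Set $Q(z)=Q'(z)$ if $z$ is within $\gamma$ of $Z$, and $Q(z)=\bot$ otherwise. Property (i) is immediate, and (ii) is trivial when $\delta>\Delta$.

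Suppose that $\delta\le\Delta$, and put $h(r)=\ln\mu(B(z,r))$. If the first point of $B(z,R+\delta)$ lies in $B(z,R-\delta)$, then $Q'(z)=Q'(z')$. Given $R$, these labels thus differ with probability at most
$$1-e^{h(R-\delta)-h(R+\delta)}\le h(R+\delta)-h(R-\delta).$$
Since $h$ is nondecreasing, averaging over $R$ gives
$$\Pr[Q'(z)\ne Q'(z')]\le\frac{2\delta}{\Delta}\bigl(h(6\Delta)-h(3\Delta)\bigr).\tag{2.2}$$
Under the hypotheses of (iii), neither point is labeled $\bot$, so (2.2) proves (iii).

For (ii), exactly one of the points is labeled $\bot$ with probability at most $\delta/\Delta$. If $z$ is farther than $2\Delta$ from $Z$, the labels cannot differ in any other way. Otherwise, take $z_0\in Z$ within $2\Delta$ of $z$. Then $B(z_0,\Delta)\subseteq B(z,3\Delta)$ and $B(z,6\Delta)\subseteq B(z_0,8\Delta)$. The right side of (2.2) is therefore at most $(2\delta/\Delta)\ln K$, and (ii) follows. ∎

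**2.5. Partitioning a window of scales.** In this section, all levels range over $a+1,\dots,a+W$ for a fixed $a$. The input is a finite metric space $X$, a location $u_j\in X$ for each client, and a finite collection of *links*. A link $e=(j,y)$ consists of a client $j$ and a point $y\in X$. It has endpoints $u_j$ and $y$, length $|e|=c(u_j,y)$, a coefficient $x_e\ge0$, and *volume* $v_e=x_e|e|$. Let $U=\sum_ev_e$.

We construct nested partitions $P_\ell$ of $X$ and maps $\pi_\ell:D\to D$. If $U=0$, singleton partitions and identity maps satisfy Proposition 2.4 and Lemma 2.6 below. So assume $U>0$, and define
$$\mu(z)=\frac{U}{|X|}+\sum_{e:\ z\text{ is an endpoint of }e}v_e,\qquad\text{so that }\mu(X)=3U.$$
All random experiments in the following steps are independent.

*Step 1: labels.* For each level $\ell$, apply Lemma 2.3 with $\Delta=\Delta_\ell$, obtaining $Z_\ell$ and $Q_\ell$.

*Step 2: pivots.* For each commodity $s$ and level $\ell$, run the pivot rule with radius $16\Delta_\ell$ on the clients demanding $s$. We call this *round* $(s,\ell)$. The rounds of level $\ell$ together define $\pi_\ell$. Put $n_\ell(j)=w(\pi_\ell^{-1}(j))/w_j$. This has mean 1 by Lemma 2.2, and it vanishes unless $j$ is a pivot of level $\ell$.

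*Step 3: guards.* The *range* of a pivot $p$ of level $\ell$ is the smaller of $\Delta_\ell$ and the least $r\ge0$ satisfying
$$\mu(B(u_p,8\Delta_\ell))\le K\mu(B(u_p,r)).\tag{2.3}$$
Choose a single $\theta\in[1/2,1]$ uniformly. If the range is $r$, the pivot's *zone* is the open ball of radius $r$ centered at $u_p$. Its *guard* is the open ball of radius $\theta r$ with the same center. The guard is *full* if $r=\Delta_\ell$. If it is not full, then (2.3) holds for the range $r$, and consequently $u_p\in Z_\ell$.

Within one round, the balls $B(u_p,8\Delta_\ell)$ are disjoint. By the minimality of the range, each zone has at most a $1/K$ fraction of the mass of its ball. Since there are $kW$ rounds, every outcome satisfies
$$\mu(\text{union of all zones})\le\frac{3kWU}{K}.\tag{2.4}$$

*Step 4: partitions.* Order all guards by nonincreasing range, breaking ties in a fixed way. Let $g_t(z)$ be the center of the first guard of level at most $t$ that contains $z$. If there is no such guard, let $g_t(z)=z$. In either case, $c(z,g_t(z))\le\Delta_t$. The *signature* of $z$ at level $t$ is the pair
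$$\bigl(Q_t(g_t(z)),\ \{\text{full guards of level }t\text{ that contain }z\}\bigr).$$

Two points belong to the same *$\ell$-class* if their signatures agree at every level $t\ge\ell$ of the window. The classes of all levels form a laminar family. A *pivot class* of level $\ell$ is the $\ell$-class of $u_p$, for a pivot $p$ of level $\ell$. Let $P_\ell$ consist of the maximal sets among the singletons and the pivot classes of levels at most $\ell$. These are nested partitions of $X$.

**PROPOSITION 2.4.** *Every part of $P_\ell$ has diameter at most $12\Delta_\ell$.*

*Proof.* It suffices to bound the $\ell$-class of $u_p$ for a pivot $p$ of level $\ell$. If the guard of $p$ is full, the class lies inside that guard. Otherwise $u_p\in Z_\ell$, so $Q_\ell(g_\ell(u_p))\ne\bot$ by Lemma 2.3(i). The image of the class under $g_\ell$ then has diameter at most $10\Delta_\ell$, and $g_\ell$ moves each point by at most $\Delta_\ell$. ∎

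A guard may disturb the links of other clients. We will need the next, crude estimate only for links of small total volume.

**PROPOSITION 2.5.** *Condition on all rounds of Step 2. Two points at distance $\delta$ lie in different $\ell$-classes with probability at most $15kW\Lambda\delta/\Delta_\ell$.*

*Proof.* Call the points $z$ and $z'$. The zones are now fixed, and at most two zones of each round meet $\{z,z'\}$. A guard of range $r>0$ contains exactly one of the points with probability at most $2\delta/r$. Guards of range zero are empty.

Fix $t$, and consider the first guard of level at most $t$ that meets $\{z,z'\}$. If there is none, or if it contains both points, then $c(g_t(z),g_t(z'))\le\delta$. Otherwise it contains exactly one of them. Let $r$ be its range. No later guard has a larger range, so $g_t$ moves each point by at most $r$. The distance then increases by at most $2r$. Each of the at most $2kW$ relevant guards thus adds at most $2r\cdot2\delta/r$ in expectation, and
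$$\mathbb E\,c(g_t(z),g_t(z'))\le\delta+8kW\delta\le9kW\delta.$$

The labeling $Q_t$ is independent of $g_t$. By Lemma 2.3(ii), the first coordinates of the level-$t$ signatures differ with probability at most $9kW\Lambda\delta/\Delta_t$. The second coordinates differ with probability at most $2k\cdot2\delta/\Delta_t$. The sum is at most $13kW\Lambda\delta/\Delta_t$. Summing over $t\ge\ell$ completes the proof, since $13\cdot\frac87\le15$. ∎

Let $\chi_\ell(e)$ indicate that $P_\ell$ separates the endpoints of $e$.

**LEMMA 2.6.** *The construction satisfies*
$$\mathbb E\sum_{\ell=a+1}^{a+W}\ \sum_{e=(j,y)}\Delta_\ell\,x_e\,n_\ell(j)\,\chi_\ell(e)\le3\Lambda U.\tag{2.5}$$

*Proof.* The term indexed by $\ell$ and $e=(j,y)$ vanishes unless $j$ is a pivot of level $\ell$ and the points $u_j,y$ lie in different $\ell$-classes. Call the term *exposed* if an endpoint of $e$ lies in a zone of a round other than $(d_j,\ell)$. We bound three groups of terms.

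*Terms with $\Delta_\ell\le2|e|$.* Since $\mathbb E\,n_\ell(j)=1$, a geometric sum bounds their expected total by $\frac{16}7U$.

*Exposed terms.* The variable $n_\ell(j)$ depends only on round $(d_j,\ell)$, whereas exposure depends only on the other rounds. The two are therefore independent. By Proposition 2.5, the expected contribution of a term, counted only when it is exposed, is at most
$$15kW\Lambda\,v_e\Pr[\text{the term is exposed}].$$
By (2.4) and the definition of $\mu$, the links with an endpoint in some zone always have total volume at most $3kWU/K$. Summing over links and levels gives at most
$$W\cdot15kW\Lambda\cdot\frac{3kWU}{K}=\Lambda U.$$

*Unexposed terms with $\Delta_\ell>2|e|$.* Suppose that such a term is nonzero. Then $j$ is a pivot of level $\ell$, with some range $r$. The other pivots of its round are more than $16\Delta_\ell$ away, so their zones miss both endpoints of $e$. Hence the only guard that can contain an endpoint is the level-$\ell$ guard of $j$.

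If this guard contained $y$, it would contain both endpoints, and their signatures would agree at every level $t\ge\ell$. So it does not contain $y$, which implies $r\le2|e|<\Delta_\ell$. In particular, the guard is not full, and every $g_t$ fixes both endpoints. Two conclusions follow. First, $Q_t(u_j)\ne Q_t(y)$ for some $t\ge\ell$. Second, by (2.3), the level $\ell$ belongs to
$$I_e=\{t:\ \Delta_t>2|e|\ \text{ and }\ \mu(B(u_j,8\Delta_t))\le K\mu(B(u_j,2|e|))\}.$$

The set $I_e$ does not depend on the random choices. If it is nonempty, it is an interval $\{\ell_1,\dots,\ell_2\}$. Put $\beta_t=\Pr[Q_t(u_j)\ne Q_t(y)]$. For $t\in I_e$ we have $u_j\in Z_t$, so Lemma 2.3(iii) gives the telescoping bound
$$\sum_{t=\ell_1}^{\ell_2}\Delta_t\beta_t\le2|e|\ln\frac{\mu(B(u_j,8\Delta_{\ell_2}))}{\mu(B(u_j,\Delta_{\ell_1}))}\le2|e|\ln K.$$
For the higher levels, Lemma 2.3(ii) gives $\Delta_{\ell_2}\sum_{t>\ell_2}\beta_t\le\Lambda|e|/7$. The labelings are independent of $n_\ell(j)$, so the expected contribution of $e$ to this group is at most
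$$x_e\sum_{\ell\in I_e}\Delta_\ell\sum_{t\ge\ell}\beta_t\ \le\ \frac87x_e\Bigl(\sum_{t=\ell_1}^{\ell_2}\Delta_t\beta_t+\Delta_{\ell_2}\sum_{t>\ell_2}\beta_t\Bigr)\ \le\ \frac{64}{49}\Lambda v_e.$$

The three groups together contribute at most $(\frac{16}7+\Lambda+\frac{64}{49}\Lambda)U\le3\Lambda U$. ∎

**2.6. Joining the windows.** The cost in (2.5) is spread over $W$ levels, and $W$ is much larger than $\Lambda$. Ending a window at a random level therefore passes only a small part of its cost to the next window. Contracting clusters between scales is an idea from Alon, Karp, Peleg, and West [3].

**LEMMA 2.7.** *Given coefficients $x_{ip}\ge0$ for $i\in F$ and $p\in D$, let $\Gamma=\sum_{i,p}x_{ip}c(i,p)$. In expected polynomial time one can sample a hierarchy $H$ with*
$$\mathbb E\sum_{i,p}x_{ip}c_H(i,p)\le400\Lambda\Gamma.$$

*Proof.* Start with $P_0$ and $\psi_0$ as in (H1), and put $a_0=0$. We run windows $q=0,\dots,L-1$, allowing levels above $L$ for the moment.

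*Construction.* Suppose that the levels up to $a=a_q$ are fixed. Choose an *anchor* in every part of $P_a$. Let $\bar z$ denote the anchor of the part containing $z$, and let $X$ be the set of anchors.

Consider a client $j$, and write $p=\psi_a(j)$. Give $j$ the location $u_j=\bar p$. For each facility $i$ with $c(i,p)\le\Delta_{a+W}$, create a link $(j,\bar i)$ with coefficient $x_{ip}w_j/w_p$. Let $U_q$ be the total volume of all links.

Apply section 2.5. For $a<\ell\le a+W$, extend $P_\ell$ to $V$ by placing every point with its anchor, and set $\psi_\ell=\psi_a\circ\pi_\ell$. Choose $a_{q+1}$ uniformly from $\{a+W/2+1,\dots,a+W\}$, using fresh randomness, and discard the levels above it. After the last window, keep the levels below $L$, set $P_L=\{V\}$, and let $\psi_L$ be the identity.

*Validity.* Property (H1) is clear. For (H2) and (H3) we use induction and the bound $\Delta_a\le\Delta_\ell/8$. A new part has diameter at most $12\Delta_\ell+32\Delta_a\le16\Delta_\ell$. The map $\psi_\ell$ preserves commodities, and
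$$c(j,\psi_\ell(j))\le24\Delta_a+16\Delta_a+16\Delta_\ell+16\Delta_a\le24\Delta_\ell.$$

*Cost of a window.* For a level $\ell$ of window $q$, we have
$$N_\ell(p)=\sum_{j\in\psi_a^{-1}(p)}\frac{w_j}{w_p}\,n_\ell(j).\tag{2.6}$$
Given the earlier windows, this has mean $N_a(p)$. By induction, $\mathbb E\,N_\ell(p)=1$ at every level. This remains true when we condition on the whole sequence $(a_q)$, which could have been drawn in advance. By (2.6), the level-$\ell$ summand of (2.5) equals
$$\Delta_\ell\sum_{(i,p):\ c(i,p)\le\Delta_{a+W}}x_{ip}N_\ell(p)\chi_\ell(i,p).\tag{2.7}$$

*Total volume.* If $\chi_a(i,p)=0$, then $\bar i=\bar p$. Otherwise,
$$c(\bar i,\bar p)\le c(i,p)+32\Delta_a\le33\max\{c(i,p),\Delta_a\}.$$
Hence $U_q\le33(Y_q+Y_q')$, where, with $a=a_q$,
$$Y_q=\sum_{\Delta_a<c(i,p)\le\Delta_{a+W}}x_{ip}N_a(p)\,c(i,p),\qquad Y'_q=\Delta_a\sum_{c(i,p)\le\Delta_a}x_{ip}N_a(p)\chi_a(i,p).$$
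Consecutive values of $a_q$ differ by more than $W/2$, so each pair occurs in at most two of the sums $Y_q$. Conditioning on $(a_q)$ gives $\sum_q\mathbb E\,Y_q\le2\Gamma$.

We have $Y_0'=0$ by the choice of $\Delta_0$. For $q\ge1$, the quantity $Y_q'$ is at most the summand (2.7) of window $q-1$ at level $a_q$. That level is chosen uniformly among $W/2$ levels, independently of the outcome of the window. Lemma 2.6 therefore gives $\mathbb E\,Y_q'\le(6\Lambda/W)\,\mathbb E\,U_{q-1}$. Since $33\cdot6\Lambda/W\le1/2$, we obtain
$$\sum_q\mathbb E\,U_q\le66\Gamma+\frac12\sum_q\mathbb E\,U_q,\qquad\text{and so}\qquad\sum_q\mathbb E\,U_q\le132\Gamma.$$

*Total cost.* Expand $\sum x_{ip}c_H(i,p)$ using (2.1). The terms with $\Delta_\ell<c(i,p)$ have expected sum at most $\frac87\Gamma$. Every other nonzero term has $\ell\ge1$ and occurs in (2.7) for the window that produced its level. By Lemma 2.6, those terms have expected sum at most $3\Lambda\cdot132\Gamma$. The total is at most $400\Lambda\Gamma$.

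*Running time.* We construct $LW$ levels, and all numbers have polynomial length. The continuous variables $R$, $\gamma$, and $\theta$ matter only through comparisons with polynomially many rational thresholds. Every random choice is thus a choice among polynomially many outcomes with rational probabilities, and can be sampled exactly in expected polynomial time. ∎

**2.7. Removing the coefficients.** We do not know which pairs an optimal solution uses. As in Charikar et al. [8], we convert a bound for every weighting of the pairs into a bound for every pair. We use multiplicative weights [4].

**THEOREM 2.8.** *From the metric and the demands alone, one can compute in expected polynomial time a list of $T\le(mn)^2$ hierarchies $H_1,\dots,H_T$ such that every feasible solution $\sigma$ satisfies*
$$C(\sigma)\le320\,C_{H_t}(\sigma)\ \text{ for all }t,\qquad \frac1T\sum_{t=1}^TC_{H_t}(\sigma)\le4800\Lambda\,C(\sigma).$$

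*Proof.* By Lemma 2.1, it suffices to make the average of $c_{H_t}(e)$ at most $4800\Lambda\,c(e)$ for every facility–client pair $e$. Pairs at distance zero are never separated. Let $M$ be the number of other pairs. If $M=0$, any one hierarchy will do. Otherwise, give each of these pairs the score 1, and repeat the following $T=M^2$ times.

Normalize the scores to a probability vector $y$, and put $x_e=(y_e+1/M)/c(e)$, so that $\Gamma=2$. Sample from Lemma 2.7 until $\sum_ex_ec_H(e)\le1600\Lambda$. By Markov's inequality, this takes at most two trials in expectation. Add $H$ to the list, and define
$$s_e=\frac{c_H(e)}{1600\Lambda M\,c(e)}.$$
Then $\sum_e(y_e+1/M)s_e\le1/M$. Hence $0\le s_e\le1$ and $\sum_ey_es_e\le1/M$. Multiply the score of $e$ by $1+s_e$.

Each repetition multiplies the total score by at most $1+1/M$, and the score of $e$ by at least $2^{s_e}$. The sum $S_e$ of the values $s_e$ over all repetitions therefore satisfies
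$$2^{S_e}\le M(1+1/M)^{M^2}\le2^{3M}.$$
Thus the average of $s_e$ is at most $3/M$, which is the required bound.

To keep the arithmetic rational, use the integer $\lfloor1600\Lambda\rfloor$ in place of $1600\Lambda$, both in the test and in $s_e$. Each trial still succeeds with probability at least $1/3$, and the final bound only improves. ∎

**2.8. Constructing the solution and bounding its cost.** It remains to optimize over a given hierarchy.

**LEMMA 2.9.** *Given a hierarchy $H$, one can minimize $f+320\,C_H$ over feasible solutions, or detect infeasibility, in time $4^k$ times a polynomial.*

*Proof.* For $\ell<L$, a part $A\in P_\ell$, and $\tau\subseteq S$, define the penalty
$$h_{\ell,A}(\tau)=\Delta_\ell\,w(\{j:\psi_\ell(j)\in A,\ d_j\notin\tau\}).$$
Then
$$C_H(\sigma)=\sum_{\ell<L}\ \sum_{A\in P_\ell}h_{\ell,A}\Bigl(\bigcup_{i\in A\cap F}\sigma_i\Bigr).$$

Regard the pairs $(\ell,A)$ as nodes of a rooted tree, with the points of $V$ as leaves below level 0. For each node and each $\tau$, we compute the least cost incurred in its subtree when the union of the configurations there is exactly $\tau$. The table of a facility $i$ is $f_i$. The table of a client is 0 at $\emptyset$ and $\infty$ elsewhere.

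At an internal node, merge the tables of the children one at a time by the rule
$$G(\tau)=\min_{\tau_1\cup\tau_2=\tau}\bigl(G_1(\tau_1)+G_2(\tau_2)\bigr).$$
Then add $320\,h_{\ell,A}(\tau)$ if $\ell<L$. Each merge examines $4^k$ pairs. At the root, minimize over the sets $\tau$ that contain all demanded commodities. The minimum is infinite exactly when the instance is infeasible. ∎

**THEOREM 2.10.** *For metric MCFL with arbitrary costs $f_i:2^S\to[0,\infty]$, Algorithm A-MCFL runs in expected time $4^k$ times a polynomial in the input size. On a feasible instance, it always returns a feasible solution $\sigma$ such that every feasible $\sigma^*$ satisfies*
$$f(\sigma)+C(\sigma)\le f(\sigma^*)+\alpha\,C(\sigma^*),\qquad\text{where }\alpha=320\cdot4800\,\Lambda=O(\log k).$$

*Proof.* By Theorem 2.8, some hierarchy $H$ in the list has $C_H(\sigma^*)\le4800\Lambda\,C(\sigma^*)$. The solution $\sigma'$ computed for this hierarchy satisfies
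$$f(\sigma')+C(\sigma')\le f(\sigma')+320\,C_H(\sigma')\le f(\sigma^*)+320\,C_H(\sigma^*)\le f(\sigma^*)+\alpha\,C(\sigma^*).$$
The returned solution costs no more than $\sigma'$. The running time follows from Theorem 2.8 and Lemma 2.9. ∎

## 3. Budgeted facility costs.

The hierarchies do not depend on the facility costs, so the same list can be used when those costs appear as a constraint. In *budgeted* MCFL, we minimize $C(\sigma)$ over feasible solutions with $f(\sigma)\le b$, for a given budget $b$. If closing a facility is free and every permitted nonempty configuration costs 1, the budget bounds the number of open facilities. This gives the median version of the problem.

**THEOREM 3.1.** *Budgeted metric MCFL with arbitrary configuration costs has a $2\alpha$-approximation that respects the budget exactly. Its expected running time is $4^k$ times a polynomial.*

*Proof.* Let $\sigma^*$ be optimal, and consider a hierarchy $H$ in the list with $C_H(\sigma^*)\le4800\Lambda\,C(\sigma^*)$. Every value of $C_H$ is a sum of some of the $J=nL$ charges $\Delta_\ell w_j$. Guess the largest charge $g$ paid by $\sigma^*$, taking $g=0$ if it pays none. Forbid all larger charges. If $g>0$, round the remaining charges down to multiples of $g/J$. Their total then takes at most $J^2+1$ values.

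Index the tables of Lemma 2.9 by this rounded total as well as by $\tau$, and store the least facility cost. Among feasible solutions within the budget, select a solution $\sigma$ of least rounded total. Rounding loses at most $g$, so
$$C_H(\sigma)\le C_H(\sigma^*)+g\le2\,C_H(\sigma^*).$$
Hence $C(\sigma)\le2\alpha\,C(\sigma^*)$. We try every $H$ and every $g$, and return the solution of least service cost. ∎

## 4. Hardness and extensions.

**4.1. Hardness of approximation.** We use the following result of Feige [11]. Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some absolute constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\eta$ fraction of the clauses.

**THEOREM 4.1.** *For every fixed $k\ge13$, metric MCFL with arbitrary configuration costs is NP-hard to approximate within any factor smaller than $1+2\eta\lfloor\log_{13}k\rfloor$. This holds on feasible instances with unit demands and monotone costs taking values in $\{0,\infty\}$.*

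*Proof.* Put $h=\lfloor\log_{13}k\rfloor$. Given a formula with $n$ clauses, form its variable–clause incidence graph. The variables are facilities, and the clauses are clients of unit demand. Add an isolated facility that can offer any set of commodities for free, so that the instance is feasible. Let $c$ be the graph distance, truncated at $2h+1$.

A clause shares a variable with at most 12 others. The number of other clauses within graph distance $2h$ is therefore at most $\sum_{t=1}^h12^t\le13^h-1<k$. Greedily assign commodities to clauses so that clauses within this distance receive different commodities. By parity, distinct clauses with the same commodity are at graph distance at least $2h+2$.

For a variable $v$ and a truth value $b$, let $S_v^b$ be the set of commodities of the clauses that the setting $v=b$ satisfies. A configuration at $v$ costs 0 if it is contained in $S_v^{\rm true}$ or in $S_v^{\rm false}$. Otherwise its cost is infinite.

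A satisfying assignment gives a solution in which every client travels distance 1, for a total cost of $n$.

Conversely, take any feasible solution. Give each variable $v$ a value $b$ with $\sigma_v\subseteq S_v^b$, and let $j$ be a violated clause. If a variable $v$ offers $d_j$, then $v$ is adjacent to a satisfied clause $j'$ with $d_{j'}=d_j$. Since $j'\ne j$, the graph distance from $j$ to $v$ is at least $2h+1$. The isolated facility is also at distance $2h+1$. Thus every violated clause pays $2h+1$, and every other clause pays at least 1. If every assignment violates at least $\eta n$ clauses, the cost is at least $(1+2\eta h)n$. ∎

For fixed $k$, a running time of $g(k)$ times a polynomial is polynomial, whatever the function $g$. Unless $\mathrm{NP}=\mathrm{RP}$, the ratio of Theorem 2.10 is therefore optimal up to an absolute constant among all such randomized algorithms. Setting the budget to zero gives the same conclusion for Theorem 3.1.

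**4.2. Dependence of the running time on the number of commodities.** When only the finite values of each $f_i$ are listed, exponential dependence on $k$ is also needed. Apply the construction above to an arbitrary 3-SAT formula with $k$ clauses, with three changes. Give each clause its own commodity, omit the isolated facility, and list only $S_v^{\rm true}$ and $S_v^{\rm false}$ at $v$. The instance is feasible exactly when the formula is satisfiable.

By the sparsification lemma [12], the (randomized) exponential time hypothesis excludes (randomized) algorithms that solve 3-SAT with $k$ clauses in time $2^{o(k)}$. Under that hypothesis, no finite ratio is achievable in time $2^{o(k)}$ times a polynomial.

**4.3. Extensions.** We record three consequences of Theorem 2.10, all for metric distances.

*Data placement.* There are $k$ objects of arbitrary lengths, and each cache has a storage limit. A set of objects costs the sum of its storage costs if it fits in the cache, and $\infty$ otherwise. Listing these sets gives an $O(\log k)$-approximation that obeys every limit, in expected time $2^{O(k)}$ times a polynomial.

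*Single sourcing.* The reduction in [15] for a client with several commodities allows them to come from different facilities. Suppose instead that each client must obtain its whole bundle from one facility, and that $t$ distinct bundles occur. Treat each bundle as a commodity. Replace each configuration by the set of bundles it contains, keeping the cheapest in case of duplicates. This gives an $O(\log t)$-approximation in expected time $4^t$ times a polynomial.

*Planning over several periods.* Let the commodities be $k$ time periods, so that a configuration is the operating schedule of a site. The theorem then allows arbitrary nonnegative opening, closing, and reopening costs at each site, together with any restrictions on that site's schedule.

## 5. Conclusion.

For a fixed number $k$ of commodities, the best approximation ratio for metric MCFL with arbitrary configuration costs is $\Theta(\log k)$, allowing randomization and assuming $\mathrm{NP}\ne\mathrm{RP}$. The upper bound approximates the service cost by functions on trees, after which the choices at the facilities can be optimized exactly.

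Two questions remain. The constant in our guarantee is far from the lower bound, and a simpler or deterministic construction might narrow the gap. Also, our representatives rely on a facility being able to serve any number of clients. It would be interesting to know which guarantees survive when costs depend on the quantities served.

## REFERENCES

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely, *An $O(\log\log n)$-approximation for submodular facility location*, in Proceedings of ICALP, 2024.

[2] N. Ailon, M. Charikar, and A. Newman, *Aggregating inconsistent information: Ranking and clustering*, J. ACM, 55 (2008), article 23.

[3] N. Alon, R. M. Karp, D. Peleg, and D. West, *A graph-theoretic game and its application to the $k$-server problem*, SIAM J. Comput., 24 (1995), pp. 78–100.

[4] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: A meta-algorithm and applications*, Theory Comput., 8 (2012), pp. 121–164.

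[5] I. Baev, R. Rajaraman, and C. Swamy, *Approximation algorithms for data placement problems*, SIAM J. Comput., 38 (2008), pp. 1411–1429.

[6] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, in Proceedings of FOCS, 1996, pp. 184–193.

[7] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[8] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, *Approximating a finite metric by a small number of tree metrics*, in Proceedings of FOCS, 1998, pp. 379–388.

[9] A. N. Elmachtoub, B. Natura, and M. Neuwohner, *Settling the approximability of submodular facility location*, preprint, arXiv:2610.18828, 2026.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004), pp. 485–497.

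[11] U. Feige, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[12] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[13] J.-H. Lin and J. S. Vitter, *$\epsilon$-approximations with minimum packing constraint violation*, in Proceedings of STOC, 1992, pp. 771–782.

[14] M. Mendel and A. Naor, *Ramsey partitions and proximity data structures*, J. Eur. Math. Soc., 9 (2007), pp. 253–275.

[15] R. Ravi and A. Sinha, *Approximation algorithms for multicommodity facility location problems*, SIAM J. Discrete Math., 24 (2010), pp. 538–551.

[16] D. B. Shmoys, C. Swamy, and R. Levi, *Facility location with service installation costs*, in Proceedings of SODA, 2004, pp. 1088–1097.

[17] D. B. Shmoys, É. Tardos, and K. Aardal, *Approximation algorithms for facility location problems*, in Proceedings of STOC, 1997, pp. 265–274.

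[18] Z. Svitkina and É. Tardos, *Facility location with hierarchical facility costs*, in Proceedings of SODA, 2006, pp. 153–161.
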